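# A Short Proof of Perfect Privacy for Anonymized and Obfuscated Two-State Time Series

Claude

*Autonomous unpublished manuscript*

**Abstract.** Anonymized time series can be re-identified by matching them to known user profiles. Takbiri, Houmansadr, Goeckel, and Pishro-Nik proved that a small amount of noise prevents any asymptotic leakage about a user's sample, however long the series are. Their theorem concerns $n$ independent users with i.i.d. binary data, whose profiles are drawn from a density bounded above and below. We give a short, self-contained proof, based on exchanging two users and computing one variance. For a user whose profile is not exactly $1/2$, it bounds the leakage at noise level $a_n$ by $O((na_n)^{-1/2})$. The exception is necessary. We also show that the extension to $r\ge3$ states stated by the same authors fails for long series when the adversary knows the profiles. We find the correct threshold for vanishing noise, and we recover their noise exponent with a modified obfuscation mechanism.

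**Index Terms.** Anonymization, obfuscation, statistical matching, information-theoretic privacy.

## I. Introduction

Services that collect user data commonly protect it in two ways. *Anonymization* replaces identities by pseudonyms, and *obfuscation* adds noise to the reported samples. An adversary who knows the users' habits can attack both by comparing the statistics of each reported trace with each user's profile. Since both protections cost utility, one would like to know how little of them is enough.

Unnikrishnan [3] studied optimal matching tests for a fixed number of users. Montazeri, Houmansadr, and Pishro-Nik [2] let the number of users $n$ grow and defined *perfect privacy* as the vanishing of a mutual information. For i.i.d. data with $r$ states, they showed that anonymization achieves it when the trace length $m$ is polynomially smaller than $n^{2/(r-1)}$. Takbiri et al. [1] added obfuscation. Their main theorem [1, Theorem 1] says that, for two states, a noise level $a_n=c'n^{-(1-\beta)}$ with $c'>0$ and $0<\beta<1$ gives perfect privacy for arbitrary $m$.

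The only proof of this theorem that we know is the one in [1], which uses six lemmas and four appendices. It selects a critical set of users according to their realized noise, and conditions on the likely event that the target user belongs to it. It then finds the posterior law of the target's pseudonym, inverts the noise by Bayes' rule, and passes from convergence of posteriors to convergence of entropies.

Our proof dispenses with these steps. First, we never study the posterior law of the permutation. We use only the fact that exchanging two traces does not change the law of what the adversary sees. Second, we do not condition on the noise, which enters only through the overlap of two intervals. Third, we bound the mutual information directly by a variance, so neither a tail bound nor a limiting argument is needed.

Several ingredients have precedents. Hiding a user among others with nearby profiles, and using the overlap of their noise intervals, are ideas of [1], [2]. Bounding the effect of a transposition in total variation is a device used by Barber et al. [4] in conformal prediction. For identically distributed users, our variance estimate is a relative of the maximal correlation bound of Dembo, Kagan, and Shepp [5]. Su, Cheng, and Wang [6] obtained the asymptotic leakage of shuffled i.i.d. messages. They treat unequal distributions by the blanket decomposition of Balle et al. [7]; see also [8]. We need no such decomposition, and none of these results is assumed below.

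Section II describes the model. Section III-A contains the entire proof of the main theorem. Sections III-B and IV treat $r$ states and the converse, and Section V discusses other readings of the privacy definition.

### A. Summary of the Results

All results concern independent users with i.i.d. data. The profiles are drawn from a density bounded above and below, and they are known to the adversary.

- For $r=2$ and $p_1\ne1/2$, user 1 has perfect privacy whenever $na_n\to\infty$, for any $m$ (Theorem 1). This contains [1, Theorem 1], apart from the single value $p_1=1/2$, at which that statement is false (Corollary 1).
- For every $r\geq 2$, privacy is governed by a quantity $\Lambda_n$. For a non-uniform profile, it has the order of $n(a_n+m^{-1/2})m^{-(r-2)/2}$. There is perfect privacy if $\Lambda_n\to\infty$ (Theorem 2), and no privacy if $\Lambda_n\to0$ and $a_n\to0$ (Theorem 4).
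- Consequently, the claim of [1, Theorem 2], that $a_n=c'n^{-(1/(r-1)-\beta)}$ suffices for arbitrary $m$, is false for $r\ge3$ (Corollary 1). It becomes true for a mechanism with $r-1$ random parameters per user (Theorem 3).

We do not treat the Markov chain model of [1].

## II. Framework

We use the i.i.d. model of [1].

*Data Samples Model:* User $u\in\{1,\dots,n\}$ has a trace $\mathbf X_u=(X_u(1),\dots,X_u(m))$, where $m=m(n)$. Its entries are i.i.d. on $\{0,\dots,r-1\}$ with law $\mathbf p_u$, the user's *profile*. We identify a law with its last $r-1$ probabilities, so profiles lie in
$$\mathcal R=\{\mathbf x\in(0,1)^{r-1}:x_1+\dots+x_{r-1}<1\}.$$
The profiles are realizations of independent vectors $\mathbf P_u$ with a density $f$ satisfying $0<\delta_1<f<\delta_2$ on $\mathcal R$. Given the profiles, the users are independent.

*Obfuscation Model:* Each user independently draws one number $R_u\sim\mathrm{Uniform}[0,a_n]$, where $a_n\in(0,1]$. Each sample is then changed, independently with probability $R_u$, to a uniformly chosen different symbol. Call the resulting trace $\mathbf Z_u$. Given $\mathbf p_u$ and $R_u$, its entries are i.i.d. with law
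$$\mathbf Q_u=\mathbf e+(1-\rho R_u)(\mathbf p_u-\mathbf e),\tag{1}$$
where $\mathbf e$ is the uniform law and $\rho=r/(r-1)\le 2$.

*Anonymization Model:* The output $\mathbf Y$ lists $\mathbf Z_1,\dots,\mathbf Z_n$ in an independent, uniformly random order.

*Adversary Model:* The adversary sees $\mathbf Y$ and knows all the profiles, $f$, and $a_n$. The order and the values $R_u$ are hidden.

By symmetry it suffices to consider user 1. As in the proof in [1], we fix $\mathbf p_1\in\mathcal R$ and condition on all the profiles. The leakage at time $k$ is
$$\mathcal L_n=I\big(X_1(k);\mathbf Y\,\big|\,\mathbf P_1=\mathbf p_1,\mathbf P_2,\dots,\mathbf P_n\big).$$

**Definition 1** ([1], [2]). User 1 has *perfect privacy* if $\mathcal L_n\to0$ for every $k$.

**Definition 2** ([1]). User 1 has *no privacy* if, for every $k$, the adversary can estimate $X_1(k)$ with error probability tending to zero.

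***Notation:*** Logarithms are natural, and $|\cdot|$ denotes the Euclidean norm or the length of an interval. Implied constants depend only on $r,\mathbf p_1,\delta_1,\delta_2$. We write $d(A,B)$ for the total variation distance between the laws of $A$ and $B$. We use three standard properties of $d$:

- It does not increase when $A$ and $B$ pass through the same channel.
- It is subadditive over independent coordinates.
- If $|\varphi|\le1$, then $|\mathbb E\varphi(A)-\mathbb E\varphi(B)|\le2d(A,B)$.

## III. Perfect Privacy Analysis

### A. Two-State Model

Here a profile is the number $p_u=\mathbb P(X_u(k)=1)$, and (1) reads $Q_u=p_u+(1-2p_u)R_u$.

**Theorem 1.** In the two-state model, suppose that

- $m=m(n)$ is arbitrary;
- $p_1\in(0,1)$ and $p_1\neq1/2$.

Then, for all $k$, all $n\ge4$, and all $a_n\in(0,1]$,
$$\mathcal L_n\le\frac{1}{p_1(1-p_1)}\left(\frac1{\delta_1}+\frac{20}{|1-2p_1|}\right)\frac1{\sqrt{na_n}}.$$
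In particular, user 1 has perfect privacy if $a_n=c'n^{-(1-\beta)}$ with $c'>0$ and $0<\beta<1$.

**Intuition behind the Proof of Theorem 1:** Suppose that some statistic of $\mathbf Y$ is correlated with the trace of user 1. If the trace of user $u$ has nearly the same law, we can exchange the two users, so the statistic is nearly as correlated with the trace of user $u$. But one bounded statistic cannot be substantially correlated with each of many independent variables. The following lemma makes this precise.

**Lemma 1.** Let $\mathbf Z_1,\dots,\mathbf Z_n$ be independent elements of a finite set. Let $X$ have a positive mass function $p$ on a finite alphabet, with $(X,\mathbf Z_1)$ independent of $(\mathbf Z_2,\dots,\mathbf Z_n)$. Let $\mathbf Y$ list the $\mathbf Z_u$ in an independent, uniformly random order. If $d(\mathbf Z_u,\mathbf Z_1)\le\epsilon$ for all $u$ in a set $S$ of $N\geq1$ indices, then
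$$I(X;\mathbf Y)\le\Big(\frac1N+10\epsilon\Big)\sum_x\frac1{p(x)}.$$

*Proof.* Fix a symbol $x$, and put
$$g(\mathbf y)=\mathbb P(X=x\mid\mathbf Y=\mathbf y)-p(x),\qquad h(\mathbf z)=\mathbb P(X=x\mid\mathbf Z_1=\mathbf z)-p(x),$$
with the value $0$ at points of probability zero. Then $|g|,|h|\le1$ and $\mathbb Eh(\mathbf Z_1)=0$. Since $X\to\mathbf Z_1\to\mathbf Y$ is a Markov chain, $g(\mathbf Y)=\mathbb E[h(\mathbf Z_1)\mid\mathbf Y]$.

Let $u\in S$. Exchanging entries $1$ and $u$ moves the law of $(\mathbf Z_1,\dots,\mathbf Z_n)$ by at most $2\epsilon$. Pass the original and the exchanged vectors through the channel that outputs the first entry together with a shuffled copy of the whole vector. The outputs are distributed as $(\mathbf Z_1,\mathbf Y)$ and $(\mathbf Z_u,\mathbf Y)$. Hence
$$\mathbb E\,g(\mathbf Y)^2=\mathbb E[h(\mathbf Z_1)g(\mathbf Y)]\le\mathbb E[h(\mathbf Z_u)g(\mathbf Y)]+4\epsilon.$$
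Averaging over $u\in S$, with $\bar h=\frac1N\sum_{u\in S}h(\mathbf Z_u)$, gives
$$\mathbb E\,g(\mathbf Y)^2\le\mathbb E[\bar h\,g(\mathbf Y)]+4\epsilon\le\tfrac12\mathbb E\,\bar h^2+\tfrac12\mathbb E\,g(\mathbf Y)^2+4\epsilon.$$
The variables $h(\mathbf Z_u)$ are independent, with variances at most $1$ and means at most $\min(1,2\epsilon)$ in absolute value. So $\mathbb E\,\bar h^2\le1/N+2\epsilon$, and therefore $\mathbb E\,g(\mathbf Y)^2\le1/N+10\epsilon$.

Finally, $\ln t\le t-1$ gives
$$I(X;\mathbf Y)\le\sum_x\frac{\mathbb E\big[(\mathbb P(X=x\mid\mathbf Y)-p(x))^2\big]}{p(x)},$$
and we have just bounded each numerator. ∎

**Proof of Theorem 1:** Fix the profiles. Let $\eta=\sqrt{a_n/n}\le1/2$, $S=\{u:|p_u-p_1|\le\eta\}$, and $N=|S|$.

If the corresponding endpoints of two intervals $A$ and $B$ differ by at most $\eta$, then the longer one has at most length $2\eta$ outside the other. So
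$$d\big(\mathrm{Uniform}(A),\mathrm{Uniform}(B)\big)=1-\frac{|A\cap B|}{\max(|A|,|B|)}\le\frac{2\eta}{|A|}.\tag{2}$$
Now $Q_u$ is uniform between $p_u$ and $a_n+(1-2a_n)p_u$. For $u\in S$, these endpoints are within $\eta$ of those of user 1. Every trace $\mathbf Z_u$ is produced from $Q_u$ by the same channel, so for any $m$,
$$d(\mathbf Z_u,\mathbf Z_1)\le d(Q_u,Q_1)\le\frac{2\eta}{|1-2p_1|a_n}=\frac{2}{|1-2p_1|\sqrt{na_n}}.$$

Apply Lemma 1 with this value of $\epsilon$ and $X=X_1(k)$, and average over $P_2,\dots,P_n$. The variable $N-1$ is $\mathrm{Binomial}(n-1,\theta)$ with $\theta\ge\delta_1\eta$, and
$$\mathbb E\frac1N=\int_0^1\mathbb E\,s^{N-1}\,ds=\int_0^1(1-\theta+\theta s)^{n-1}ds\le\frac1{n\theta}.\tag{3}$$
Since $n\theta\ge\delta_1\sqrt{na_n}$, the stated bound follows. ∎

### B. Extension to $r$ States

By (1), obfuscation moves a profile only along the line joining it to $\mathbf e$. For $r\ge3$, the other directions are blurred only by sampling error, which has order $m^{-1/2}$. The profiles that can be confused with $\mathbf p_1$ therefore form a tube. For $t>0$, define
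$$T_n(t)=\big\{\mathbf p_1+s(\mathbf e-\mathbf p_1)+\mathbf w:\ 0\le s\le ta_n,\ |\mathbf w|\le t/\sqrt m\big\}\subset\mathbb R^{r-1},$$
$$\Lambda_n=n\big(a_n|\mathbf p_1-\mathbf e|+m^{-1/2}\big)\,m^{-(r-2)/2}.$$
The tube is a cylinder capped by two half-balls, so
$$\operatorname{vol}T_n(t)=\Theta\big(t^{r-1}\Lambda_n/n\big).\tag{4}$$

**Theorem 2.** In the $r$-state model, let $r\ge2$ and $\mathbf p_1\in\mathcal R$. If $\Lambda_n\to\infty$, then $\mathcal L_n=O(\Lambda_n^{-1/r})$, and user 1 has perfect privacy.

*Proof.* Let $t=\Lambda_n^{-1/r}\to0$ and $S=\{u:\mathbf p_u\in T_n(t)\}$. For large $n$, the tube lies in $\mathcal R$, and each of its points gives all $r$ symbols probability at least $\kappa=\frac12\min_ip_1(i)$.

For $u\in S$, write $\mathbf p_u=\mathbf p'+\mathbf w$ with $\mathbf p'=\mathbf p_1+s(\mathbf e-\mathbf p_1)$, as in the definition of the tube. Let $\mathbf Z'$ be the obfuscated trace of a user with profile $\mathbf p'$ and noise parameter $R$. By (1), its entries have law $\mathbf e+(1-s)(1-\rho R)(\mathbf p_1-\mathbf e)$.

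The scalar $1-\rho R$ is uniform on $[1-\rho a_n,1]\subset[-1,1]$. Multiplying it by $1-s$ moves each endpoint by at most $s$. Hence (2) gives $d(\mathbf Z',\mathbf Z_1)\le2s/(\rho a_n)\le2t$.

Next, the relative entropy satisfies
$$D(\mathbf p_u\|\mathbf p')\le\sum_{i=0}^{r-1}\frac{(p_u(i)-p'(i))^2}{p'(i)}\le\frac{r|\mathbf w|^2}{\kappa}.$$
Pinsker's inequality $d\le\sqrt{D/2}$, applied to the traces before obfuscation, gives
$$d(\mathbf Z_u,\mathbf Z')\le\sqrt{mD(\mathbf p_u\|\mathbf p')/2}=O(t).$$
So Lemma 1 applies with $\epsilon=O(t)$. By (3) and (4), $\mathbb E[1/N]=O(1/(t^{r-1}\Lambda_n))=O(t)$. ∎

Since $\Lambda_n\ge nm^{-(r-1)/2}$, Theorem 2 includes the region $m=o(n^{2/(r-1)})$, in agreement with the threshold of [2].

To obtain privacy for arbitrary $m$ when $r\ge3$, we let the noise move a profile in every direction. In the *modified mechanism*, each user independently draws one law $\mathbf W_u$ uniformly from $\mathcal R$ and keeps it secret. Each sample is then replaced, independently with probability $a_n$, by a fresh draw from $\mathbf W_u$. As before, a sample is altered with probability at most $a_n$.

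**Theorem 3.** Under the modified mechanism, let $r\ge2$ and $\mathbf p_1\in\mathcal R$, and suppose that

- $m=m(n)$ is arbitrary;
- $na_n^{r-1}\to\infty$, as holds for $a_n=c'n^{-(1/(r-1)-\beta)}$ with $c'>0$ and $0<\beta<1/(r-1)$.

Then $\mathcal L_n=O\big((na_n^{r-1})^{-1/r}\big)$, and user 1 has perfect privacy.

*Proof.* Let $t=(na_n^{r-1})^{-1/r}\to0$ and $S=\{u:|\mathbf p_u-\mathbf p_1|\le ta_n\}$. For $u\in S$, the entries of $\mathbf Z_u$ are conditionally i.i.d. with law
$$(1-a_n)\mathbf p_u+a_n\mathbf W_u=(1-a_n)\mathbf p_1+a_n(\mathbf W_u+\mathbf v),$$
where $\mathbf v$ is a fixed vector with $|\mathbf v|\le t$. Hence
$$d(\mathbf Z_u,\mathbf Z_1)\le d(\mathbf W_u+\mathbf v,\mathbf W_1)=\mathbb P(\mathbf W_u+\mathbf v\notin\mathcal R).$$
The last event requires one of the $r$ probabilities in $\mathbf W_u$ to be at most $\sqrt r\,t$. Each of them has density at most $r-1$, so Lemma 1 applies with $\epsilon=O(t)$. By (3), $\mathbb E[1/N]=O\big(1/(n(ta_n)^{r-1})\big)=O(t)$. ∎

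## IV. Converse Results: No Privacy Region

We return to the mechanism of Section II. The attack below is that of [1, Section IV], with the box around $\mathbf p_1$ replaced by a tube.

**Theorem 4.** In the $r$-state model, let $r\ge2$ and $\mathbf p_1\in\mathcal R$, and suppose that

- $a_n\to0$;
- $\Lambda_n\to0$.

Then user 1 has no privacy. The error probability, averaged over the other users' profiles, is at most $a_n+O(\Lambda_n^{1/r})$.

*Proof.* Let $t=\Lambda_n^{-1/r}\to\infty$, and take $n$ so large that $t\ge2$, $a_n\le1/4$, and $m\geq k$. The adversary looks for a trace whose empirical distribution lies in $T_n(t)$ and outputs its $k$th entry. Write $\overline{\mathbf Z}_u$ for the empirical distribution of $\mathbf Z_u$.

First consider user 1. We have $\mathbf Q_1=\mathbf p_1+\rho R_1(\mathbf e-\mathbf p_1)$ with $\rho R_1\le ta_n$, and $\mathbb E|\overline{\mathbf Z}_1-\mathbf Q_1|^2\le1/m$. By Chebyshev's inequality, $\mathbb P(\overline{\mathbf Z}_1\notin T_n(t))\le t^{-2}$.

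Now let $u\ge2$. Given $R_u$, the map (1) scales $\mathbf P_u$ about $\mathbf e$ by a factor in $[1/2,1]$. So $\mathbf Q_u$ has density at most $C=2^{r-1}\delta_2$ on $\mathcal R$. By the Dirichlet integral, any given symbol counts $(m_0,\dots,m_{r-1})$ occur in $\mathbf Z_u$ with probability at most
$$C\int_{\mathcal R}\frac{m!}{m_0!\cdots m_{r-1}!}\prod_{i=0}^{r-1}q(i)^{m_i}\,d\mathbf q=\frac{C\,m!}{(m+r-1)!}\le\frac{C}{m^{r-1}}.$$
Center a cube of side $1/m$ at each possible empirical distribution in $T_n(t)$. These cubes have disjoint interiors and volume $m^{-(r-1)}$, and they lie in $T_n(t+\sqrt r)$. The union bound and (4) give
$$\mathbb P\big(\overline{\mathbf Z}_u\in T_n(t)\text{ for some }u\ge2\big)\le nC\operatorname{vol}T_n(t+\sqrt r)=O(t^{r-1}\Lambda_n)=O(1/t).$$

Thus the adversary outputs $Z_1(k)$ except with probability $O(1/t)$. Finally, $\mathbb P(Z_1(k)\ne X_1(k))\le a_n$. ∎

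The hypotheses of the i.i.d. converses [1, Theorems 3 and 4] make both $a_n$ and $m^{-1/2}$ of order $o(n^{-1/(r-1)})$. Then $\Lambda_n\to0$, so Theorem 4 contains those results.

**Corollary 1.** Let $m=n^3$ and $a_n\to0$. Suppose either that $r\ge3$ and $\mathbf p_1\in\mathcal R$ is arbitrary, or that $r=2$ and $p_1=1/2$. Then user 1 has no privacy, and $\mathcal L_n$ tends to the entropy of $\mathbf p_1$, which is positive.

*Proof.* In both cases $\Lambda_n=O(n^{-1/2})$. Apply Theorem 4 and Fano's inequality. ∎

## V. Discussion

### A. Other Readings of Perfect Privacy

The definition in [1] leaves the conditioning on the profiles implicit. The two-state theorem also holds under each of the other natural readings.

1. *The profile of user 1 is random as well.* The leakage is at most $\ln2$, and $\mathbb P(P_1=1/2)=0$. If $na_n\to\infty$, Theorem 1 and bounded convergence give $I(X_1(k);\mathbf Y\mid P_1,\dots,P_n)\to0$, with no exception.

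2. *One infinite sequence of profiles is drawn and then held fixed.* Lemma 1 applies to each realization. For $a_n=c'n^{-(1-\beta)}$, the Chernoff bound $\mathbb P(N\le(n-1)\theta/2)\le e^{-(n-1)\theta/8}$ is summable in $n$. By the Borel–Cantelli lemma, the leakage is $O(n^{-\beta/2})$ for almost every sequence.

3. *There is no conditioning on the profiles.* The traces are then i.i.d. across users. Lemma 1 with $\epsilon=0$ and $N=n$ gives $I(X_1(k);\mathbf Y)=O(1/n)$, with a constant depending on $f$. This holds for every $r$, but it does not describe an adversary who knows the profiles.

### B. Why Two States Are Special

When $r=2$, all profiles lie on one line, and the noise intervals of nearby users almost coincide unless $p_1=1/2$. At that value the interval of user 1 is a single point. When $r\ge3$, the segments traced by (1) almost surely lie on different lines through $\mathbf e$, and a long enough trace reveals its line. This is why the two-state argument of [1] does not carry over to [1, Theorem 2].

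## VI. Conclusions

For two-state i.i.d. data and $p_1\ne1/2$, the perfect privacy theorem of [1] follows from one exchange inequality and the overlap of two intervals, with an explicit bound for every trace length. For $r$ states and vanishing noise, the same inequality and a matching attack separate perfect privacy ($\Lambda_n\to\infty$) from no privacy ($\Lambda_n\to0$). We have not determined the leakage when $\Lambda_n$ has constant order. Lemma 1 assumes nothing about dependence within a trace, so it may also be useful for Markov chain models.
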